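# A Marginal Signal Inequality for ReLU Regression with Normal Mixture Predictors, with Applications to Variable Screening and Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guarantees for marginal variable screening assume that each important predictor, taken alone, is noticeably dependent on the response. We study when this follows from the model. Suppose that the regression function is continuous and piecewise linear, as is every ReLU network, that the error is additive and independent, and that the predictors follow a finite normal mixture. We bound the composite coefficient of determination between the response and any linear combination of the predictors from below by a power of a mean squared directional derivative. The constants, which are not explicit, depend only on the number of pieces, the number of mixture components and a bound on the scale. Consequently, no active predictor is marginally independent of the response if the component covariance matrices are diagonal. For a single normal distribution, the same holds after the predictors are multiplied by their precision matrix. For standard normal predictors, inverse second moments recover the entire central subspace. If the error is also centered with finite variance, networks of fixed size and scale can be learned in time polynomial in the dimension and the inverse accuracy.

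**Keywords:** binarization, central subspace, faithfulness, iterated integrals, neural networks, sure screening.

## 1 Introduction

The importance of a predictor is often judged by its dependence on the response. Correlation is inadequate for this purpose, and there are now many measures that vanish only under independence. One is the coefficient of Dette, Siburg and Stoimenov (2013) and Chatterjee (2021), known in sensitivity analysis as the Cramér–von Mises index (Gamboa, Klein and Lagnoux, 2018). Its symmetric version is the composite coefficient of determination (CCD) of Kong, Xia and Zhong (2018). Even these measures miss a predictor that enters the regression function but is marginally independent of the response.

This difficulty has accompanied variable screening since Fan and Lv (2008). Model-free procedures, including those of Li, Zhong and Zhu (2012) and Jiang and Liu (2014), assume a lower bound on the population utility of the active predictors. Kong, Xia and Zhong (2018) do so in their condition (A5). They comment that its implicit restriction on the predictors is difficult to formulate, and they suggest iterating the procedure to recover hidden variables. For linear models, such conditions were studied by Bühlmann, Kalisch and Maathuis (2010) and Genovese et al. (2012). Dimension reduction has a parallel difficulty: second-moment methods recover the whole central subspace under a nondegeneracy condition that is usually assumed (Li and Wang, 2007).

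The closest earlier results concern neural networks with normal inputs. Damian, Lee and Bruna (2025) proved that continuous piecewise linear functions have generative leap exponent at most two. That is, given the response and the directions already found, inverse moments of order at most two reveal at least one further direction. This statement concerns a fixed function, and it allows a predictor to remain invisible until others have been found. Chen, Klivans and Meka (2021) and Diakonikolas et al. (2025) gave iterative algorithms with uniform guarantees for networks without intercepts, at a cost exponential in the inverse accuracy.

In this article we show that, for continuous piecewise linear regression with normal mixture predictors and independent additive errors, marginal dependence controls a directional derivative of the regression function. The inequality is polynomial, free of the dimension, and uniform over networks of a given size and scale. It needs no generic position, separation or sign condition on the weights, and it has three consequences. First, for normal predictors it identifies exactly when a variable is hidden, and a linear transformation of the predictors removes that possibility. Second, it verifies the nondegeneracy condition of dimension reduction for these models. Third, for standard normal predictors it gives a noniterative estimator of deep networks with intercepts, whose cost is polynomial in the inverse accuracy. The proof rests on the fact that the normal distribution function is not elementary.

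Section 2 states the inequality, and Section 3 applies it to screening. Section 4 treats dimension reduction and estimation. Section 5 gives examples that delimit the result. Proofs of the lemmas and theorems are in the Supplementary Material that follows.

## 2 A Lower Bound for Marginal Dependence

### 2.1 Model and dependence measures

For random variables $U$ and $V$, define

$$
\xi(U,V)=\frac{\int \mathrm{Var}\{\Pr(V\le v\mid U)\}\,dF_V(v)}{\int F_V(v)\{1-F_V(v)\}\,dF_V(v)},\qquad
CCD(U,V)=\frac{\xi(U,V)+\xi(V,U)}{2},
$$

with $\xi(U,V)=0$ if $V$ is constant. We also use the measure obtained by binarizing both variables (Blum, Kiefer and Rosenblatt, 1961),

$$
\kappa(U,V)=\sup_{u,v}\big|\mathrm{Cov}\{I(U\le u),I(V\le v)\}\big|.
$$

**Lemma 1.** *For all $U$ and $V$, $\xi(U,V)\ge2\kappa(U,V)^3$. In particular, $CCD(U,V)\ge\kappa(U,V)^3$.*

Let $\mathbf x=(X_1,\dots,X_p)^\top$, and consider the model

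$$
Y=f(\mathbf x)+\varepsilon
$$

under the following conditions.

**(C1)** The function $f$ is continuous on $\mathbb R^p$. There are $m$ affine functions, called its pieces, such that at every point $f$ agrees with one of them.

**(C2)** $\mathbf x\sim\sum_{j=1}^J\pi_jN(\mathbf b_j,\Sigma_j)$, where each $\Sigma_j$ is positive definite.

**(C3)** The error $\varepsilon$ is independent of $\mathbf x$.

**(C4)** For some $B\ge1$, $\Pr(|\varepsilon|\le B)\ge3/4$. Moreover, $|f(\mathbf b_j)|\le B$ and $\mathbf w^\top\Sigma_j\mathbf w\le B^2$ for every $j$ and the slope $\mathbf w$ of every piece.

A ReLU network with $r$ hidden units, of any depth and with any intercepts, satisfies (C1) with $m\le2^r$. Condition (C4) only records the scale, since every model satisfying (C1)–(C3) satisfies it for some $B$. The error may be zero, discrete or heavy-tailed.

Call $\mathbf a\in\mathbb R^p$ *$B$-bounded* if $|\mathbf a^\top\mathbf b_j|\le B$ and $\mathbf a^\top\Sigma_j\mathbf a\le B^2$ for all $j$. Writing $E_j$ for expectation under the $j$th component, put

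$$
S(\mathbf a)=\sum_{j=1}^J\pi_jE_j\{\mathbf a^\top\Sigma_j\nabla f(\mathbf x)\}^2,\qquad
\Delta(\mathbf a)=\sup_y\big|\mathrm{Cov}\{(\mathbf a^\top\mathbf x)^2,I(Y\le y)\}\big|.
$$

The first quantity involves the full regression function, including interactions of all orders. The second depends only on the bivariate distribution of $(\mathbf a^\top\mathbf x,Y)$.

### 2.2 The marginal signal inequality

**Theorem 1.** *There are positive integers $K,N$, depending only on $(m,J)$, and a constant $c>0$, depending only on $(m,J,B)$, with the following property. Under (C1)–(C4), for every $B$-bounded $\mathbf a$ and $U=\mathbf a^\top\mathbf x$,*

$$
\max_{1\le k\le K}\big|\mathrm{Cov}\{U^2,f(\mathbf x)^k\}\big|\ge c\,S(\mathbf a)^N, \tag{2.1}
$$

*and*

$$
\min\{\Delta(\mathbf a),\ \kappa(U,Y),\ \xi(U,Y),\ CCD(U,Y)\}\ge c\,S(\mathbf a)^N. \tag{2.2}
$$

**Corollary 1.** *Suppose that (C1) and (C3) hold and that $\mathbf x$ is normal with positive definite covariance matrix $\Sigma$. For $\mathbf a\ne0$, the following are equivalent.*

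1. *$CCD(\mathbf a^\top\mathbf x,Y)=0$.*
2. *$E\{(\mathbf a^\top\mathbf x)^2\mid Y\}$ is almost surely constant.*
3. *$f$ is constant on every line with direction $\Sigma\mathbf a$.*

REMARK 1. In a normal linear model with slope $\boldsymbol\beta$, the predictor $X_k$ is hidden exactly when $(\Sigma\boldsymbol\beta)_k=0$. Corollary 1 shows that a network can hide $X_k$ only if this same cancellation occurs on every one of its linear regions. Depth, symmetry and interactions provide no other mechanism.

REMARK 2. To see the idea, let $\mathbf x$ be standard normal. Two integrations by parts give

$$
\mathrm{Cov}(X_k^2,e^{\lambda f})=\lambda^2E\{(\partial_kf)^2e^{\lambda f}\}+\lambda\times(\text{integrals over the kinks of }f).
$$

The kink terms can have either sign. If they cancelled a nonzero first term for every $\lambda$, then $\lambda$ would be a ratio of two exponentially weighted sums of normal probabilities of translated polyhedra. We show that no such identity exists. Hilbert's Nullstellensatz then converts this impossibility into an inequality.

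REMARK 3. The proof does not give useful numerical values of $c$ and $N$. Section 5 shows that the bound must deteriorate at least exponentially in $m$, and that $N$ must tend to infinity with $m$.

## 3 Variable Screening without a Marginal Signal Condition

Define the active set through the regression function itself:

$$
\mathcal A=\{k:\theta_k>0\},\qquad \theta_k=E\{\partial_kf(\mathbf x)\}^2.
$$

Under (C1) and (C2), these are exactly the coordinates on which $f$ depends. We consider two designs.

**(D1)** Every $\Sigma_j$ is diagonal, with diagonal entries in $[B^{-2},B^2]$, and the coordinates of every $\mathbf b_j$ lie in $[-B,B]$. Put $U_k=X_k$.

**(D2)** $J=1$ and $\mathbf x\sim N(0,\Sigma)$, where $\Omega=\Sigma^{-1}$ is known and $\Omega_{kk}\le B^2$ for all $k$. Put $U_k=(\Omega\mathbf x)_k/\Omega_{kk}^{1/2}$.

Design (D1) is a latent class model, in which the predictors can be strongly dependent. As $J$ and $B$ vary, these designs are weakly dense among all distributions on $\mathbb R^p$. Design (D2) uses the innovated transformation of Hall and Jin (2010).

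Because we have made no smoothness assumption on the error, we screen with $\kappa$, whose estimation needs no bandwidth. Given $n$ independent observations, let $\hat\kappa_k$ be the value of $\kappa(U_k,Y)$ under the empirical distribution. For a fixed $\tau\in(0,1/2)$, select

$$
\hat{\mathcal A}=\{k:\hat\kappa_k>n^{-\tau}\}.
$$

This rule requires no knowledge of $m$, $J$ or $B$.

**Theorem 2.** *Assume (C1)–(C4) and either (D1) or (D2), and let $N$ be as in Theorem 1. There are constants $c,C>0$, depending only on $(m,J,B)$, such that*

$$
CCD(U_k,Y)\ge c\,\theta_k^N,\qquad k=1,\dots,p. \tag{3.1}
$$

*If $\min_{k\in\mathcal A}\theta_k\ge Cn^{-\tau/N}$, then*

$$
\Pr(\mathcal A\subseteq\hat{\mathcal A})\ge1-C|\mathcal A|\exp(-n^{1-2\tau}/9).
$$

*Under (D2), the same condition gives*

$$
\Pr(\hat{\mathcal A}=\mathcal A)\ge1-Cp\exp(-n^{1-2\tau}/9).
$$

Thus a marginal signal condition of the form (A5) follows from a polynomial lower bound on the actual effects of the predictors. Under (D2), one marginal pass selects exactly the active set with probability tending to one, provided $\log p=o(n^{1-2\tau})$.

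REMARK 4. Under (D2), the Gaussian Poincaré inequality gives $E\,\mathrm{Var}\{f(\mathbf x)\mid\mathbf x_{-k}\}\le\theta_k/\Omega_{kk}$. The right side is $S(\mathbf a)$ for the direction defining $U_k$. Hence

$$
\xi(U_k,Y)\ge c\,\big[E\,\mathrm{Var}\{f(\mathbf x)\mid\mathbf x_{-k}\}\big]^N.
$$

For a network with independent normal inputs, the first-order Cramér–von Mises index therefore controls the unnormalized total Sobol' index.

REMARK 5. The population criterion is stable under errors in $\Omega$. If $E(U_k'-U_k)^2\le\eta^3$, the indicators $I(U_k'\le u)$ and $I(U_k\le u)$ differ with probability at most

$$
\Pr(|U_k-u|\le\eta)+\Pr(|U_k'-U_k|>\eta)\le2\eta.
$$

Replacing $U_k$ by $U_k'$ thus changes $\kappa$ by at most $2\eta$.

## 4 Extensions

Throughout this section, $\mathbf x\sim N(0,\mathbf I_p)$.

### 4.1 Exhaustive dimension reduction

Let

$$
\Gamma=E\{\nabla f(\mathbf x)\nabla f(\mathbf x)^\top\},\qquad
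M(y)=E\{I(Y\le y)(\mathbf x\mathbf x^\top-\mathbf I_p)\}.
$$

The column space $\mathcal S$ of $\Gamma$ is the central subspace, and $\dim\mathcal S\le m$. Direct estimation of $\Gamma$ involves $p$-dimensional smoothing (Xia et al., 2002), whereas $M(y)$ is estimated by a sample average.

**Theorem 3.** *Let $\mathbf x\sim N(0,\mathbf I_p)$, and assume (C1) and (C3). There are $r\le m(m+1)/2$ thresholds $y_i$ and real coefficients $c_i$, depending on the model, such that*

$$
\Gamma=\sum_{i=1}^rc_iM(y_i).
$$

In other words, the gradient outer product of any ReLU network is the principal Hessian matrix (Li, 1992) of a step function of the response. Corollary 1 also shows that $E\{(\mathbf v^\top\mathbf x)^2\mid Y\}$ is nonconstant for every nonzero $\mathbf v\in\mathcal S$. This verifies the condition under which directional regression and sliced average variance estimation are exhaustive (Cook and Weisberg, 1991; Li and Wang, 2007).

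### 4.2 Estimation of the regression function

Suppose that $m$ is known and $m<p\le n$. In the spirit of cumulative slicing (Zhu, Zhu and Feng, 2010), set

$$
\hat M(y)=\frac1n\sum_{i=1}^nI(Y_i\le y)(\mathbf x_i\mathbf x_i^\top-\mathbf I_p),\qquad
\hat\Lambda=\frac1n\sum_{i=1}^n\hat M(Y_i)^2.
$$

Let the columns of $\hat V$ be $m$ leading orthonormal eigenvectors of $\hat\Lambda$. Take a second independent sample $(\mathbf x_i',Y_i')$ of size $n$. With $H_\alpha$ denoting the orthonormal Hermite polynomials on $\mathbb R^m$, define

$$
\hat f(\mathbf x)=\sum_{|\alpha|\le d}\Big\{\frac1n\sum_{i=1}^nY_i'H_\alpha(\hat V^\top\mathbf x_i')\Big\}H_\alpha(\hat V^\top\mathbf x),\qquad d=\lfloor n^{1/(m+2)}\rfloor.
$$

**Theorem 4.** *Let $\mathbf x\sim N(0,\mathbf I_p)$ be independent of the samples, and assume (C1), (C3), (C4) and $m<p\le n$. There are constants $\zeta>0$, depending only on $m$, and $C$, depending only on $(m,B)$, such that*

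$$
E\,\mathrm{Var}\{f(\mathbf x)\mid\hat V,\hat V^\top\mathbf x\}\le C(p/n)^\zeta.
$$

*If in addition $E\varepsilon=0$ and $E\varepsilon^2\le B^2$, then*

$$
E\{\hat f(\mathbf x)-f(\mathbf x)\}^2\le C(p/n)^\zeta.
$$

REMARK 6. For fixed $m$ and $B$, mean squared error $\delta$ is attained with $O(p\delta^{-1/\zeta})$ observations, $O(np^3+n^2)$ arithmetic operations and one eigendecomposition. No eigenvalue gap is assumed. Polynomial dependence on $1/\delta$ was obtained for one hidden layer by Chen et al. (2023). To our knowledge it is new for arbitrary networks of greater depth, with or without intercepts. The dependence on network size is explicit in Chen, Klivans and Meka (2021), and it is not explicit here.

## 5 Examples

**Example 1 (The assumptions).** In each of the following models, $X_1$ is active and the predictors are independent, yet $X_1$ is independent of $Y$.

(a) Let $\mathbf x$ be uniform on the unit square, and let $f$ be the distance from $x_1+x_2$ to $\{0,1,2\}$. This is a ReLU network, and $(X_1+X_2)\bmod1$ is independent of $X_1$. Thus a restriction on the design is needed.

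(b) Let $\mathbf x$ be standard normal and $f=(x_2\cos x_1+x_3\sin x_1)\exp(-x_2^2-x_3^2)$. Independence follows from rotation invariance. Thus (C1) cannot be replaced by boundedness, Lipschitz continuity and analyticity.

(c) Let $\mathbf x$ be standard normal and $f=x_2\,\mathrm{sign}(x_1)$. Thus continuity cannot be dropped.

In the next two examples, $X_1,X_2,\varepsilon$ are independent standard normal variables and $B=2$. We use the following observation. If a pair with continuous margins is within total variation distance $t$ of some product law, it is within $3t$ of the product of its own margins. Both denominators in its CCD equal $1/6$, so its CCD is at most $18t$.

**Example 2 (Dependence on the number of pieces).** Fix an integer $r\ge1$. Let $f$ be the distance from $x_1+x_2$ to $r^{-1}\mathbb Z$ when $|x_1+x_2|\le r$, and zero otherwise. Then $m=4r^2+1$ and $\theta_1\ge1/2$.

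By Poisson summation, the conditional law of $(X_1+X_2)\bmod r^{-1}$ given $X_1$ is within $O(e^{-2\pi^2r^2})$ of uniform. Also, $\Pr(|X_1+X_2|>r)\le2e^{-r^2/4}$. Hence $CCD(X_1,Y)=O(e^{-m/16})$.

**Example 3 (The exponent must grow).** Fix $k\ge1$, and let $\phi$ be the standard normal density. There are finitely many distinct points $z_i$ such that

$$
\sum_i\phi^{(l)}(z_i)=0,\qquad l=1,\dots,k.
$$

Indeed, by Poisson summation the points $\{i/r:|i|\le r^2\}$ satisfy these equations up to $O(e^{-r^2/4})$. Since $\phi'',\dots,\phi^{(k+1)}$ are linearly independent, the matrix $\{\phi^{(l+1)}(t_i)\}$ is nonsingular for some $t_1,\dots,t_k$. For large $r$, the inverse function theorem removes the error by moving the $k$ lattice points nearest to the $t_i$ by $O(e^{-r^2/4})$. The points remain distinct.

For small $\delta>0$, put $u(x_1)=\min\{\delta,\max(x_1,0)\}$ and

$$
f(\mathbf x)=\sum_i\{\delta-|x_2-z_i-u(x_1)|\}_+.
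$$

The number of pieces does not depend on $\delta$, and $\theta_1$ has order $\delta^2$. Let $G(s)=\sum_i\phi(z_i+s)$, so that $G(s)=G(0)+O(|s|^{k+1})$. Given $X_1$, the law of $f(\mathbf x)$ consists of an atom at zero and the density $G(u+\delta-t)+G(u-\delta+t)$ for $0<t<\delta$. Therefore $CCD(X_1,Y)=O(\delta^{k+2})$. For this number of pieces, (2.2) requires $N\ge(k+2)/2$.

## Supplementary Material: Proofs

### S.1 Linear independence of iterated normal integrals

Let $\mathcal Q$ be the set of complex polynomials $q(\lambda)$ of degree at most two with $q(0)=0$. A *word* is a finite sequence of members of $\mathcal Q$ of degree exactly two. Write $qW$ for the word $W$ prefixed by $q$, and define entire functions

$$
G_\emptyset=1,\qquad G_{qW}(\lambda)=\int_0^\lambda e^{q(t)}G_W(t)\,dt.
$$

The next lemma is an instance of the independence principle for iterated integrals (Chen, 1977; Deneufchâtel et al., 2011). We include the standard argument, whose last step is Liouville's.

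**Lemma 2.** *The functions $\lambda^ke^{q(\lambda)}G_W(\lambda)$, where $k\ge0$, $q\in\mathcal Q$ and $W$ is a word, are linearly independent over $\mathbb C$.*

*Proof.* Let $\mathcal R$ consist of the finite sums $r=\sum_qh_qe^q$ with polynomial coefficients $h_q$. A *move* is differentiation, multiplication by some $e^q$, or multiplication by a nonzero constant.

If some $h_q$ is nonzero, finitely many moves turn $r$ into $1$. To see this, multiply by $e^{-q}$, so that one term becomes a polynomial. If there are other terms, differentiate until that polynomial disappears. The other terms survive, because $h'+q'h\ne0$ whenever $h\ne0$ and $q\ne0$. Repeat until a single polynomial remains, then differentiate and rescale it to $1$. In particular, the function $r$ determines its coefficients $h_q$.

It remains to exclude a nontrivial finite relation $\sum_Wr_WG_W=0$ with $r_W\in\mathcal R$. Choose one whose maximal word length $d$ is least, and among these one with the fewest words of length $d$. Its derivative is the relation

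$$
\sum_W\Big(r_W'+\sum_qr_{qW}e^q\Big)G_W=0. \tag{S.1}
$$

Thus a move applied to the relation acts as the same move on each coefficient of length $d$. We may therefore assume that $r_{W_0}=1$ for some word $W_0$ of length $d$. If $d=0$, this is already a contradiction.

Otherwise, $W_0$ is absent from (S.1), so minimality forces all the coefficients in (S.1) to vanish. The $r_W$ of length $d$ are then constants. Write $W_0=q_0W_1$, and let $h$ be the coefficient of $e^{q_0}$ in $r_{W_1}$. The vanishing of the coefficient of $G_{W_1}$ gives

$$
h'+q_0'h+1=0.
$$

No polynomial $h$ satisfies this equation, since $q_0'$ has degree one. ∎

### S.2 A uniform inequality for triangular systems

Consider a finite directed acyclic graph. Attach complex numbers $\mu_i,s_i,\alpha_i,\beta_i,\gamma_i$ to each vertex $i$ and $\nu_{il}$ to each edge $i\to l$, subject to

$$
s_i-s_l=\nu_{il}^2\qquad\text{for every edge }i\to l. \tag{S.2}
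$$

Let entire functions $L_i$ solve

$$
L_i'(\lambda)=(\mu_i+s_i\lambda)L_i(\lambda)-\sum_{l:\,i\to l}\nu_{il}L_l(\lambda), \tag{S.3}
$$

and put

$$
T(\lambda)=\sum_i(\alpha_i\lambda^2+\beta_i\lambda+\gamma_i)L_i(\lambda). \tag{S.4}
$$

**Lemma 3.** *For every $D$ there are positive integers $K,N_0,C_0$ with the following property. If the graph has at most $D$ vertices, and all the attached numbers and all the $L_i(0)$ have modulus at most $R$, where $R\ge1$, then*

$$
\Big|\sum_i\alpha_iL_i(0)\Big|^{N_0}\le C_0R^{C_0}\max_{0\le k\le K}|T^{(k)}(0)|.
$$

*Proof.* We first show that $T\equiv0$ implies $\sum_i\alpha_iL_i\equiv0$. Put $q_i=\mu_i\lambda+s_i\lambda^2/2$. Then

$$
(e^{-q_i}L_i)'=-\sum_{l:\,i\to l}\nu_{il}\,e^{q_l-q_i}\,(e^{-q_l}L_l).
$$

By (S.2), $q_l-q_i$ has degree exactly two whenever $\nu_{il}\ne0$. Induction from the sinks of the graph shows that $e^{-q_i}L_i$ is a linear combination of the $G_W$ with constant coefficients. Lemma 2 now separates the three powers of $\lambda$ in (S.4), which proves the implication. It holds for arbitrary complex parameters satisfying (S.2) and arbitrary initial values.

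Next fix the graph, and regard the attached numbers and the initial values as indeterminates. Equation (S.3) gives

$$
L_i^{(k+1)}(0)=\mu_iL_i^{(k)}(0)+ks_iL_i^{(k-1)}(0)-\sum_{l:\,i\to l}\nu_{il}L_l^{(k)}(0), \tag{S.5}
$$

where the middle term is absent for $k=0$. Hence each $T^{(k)}(0)$ is a polynomial in the indeterminates.

Following a device that goes back to Bautin (1952), consider the ideal generated by all these polynomials and by the polynomials $s_i-s_l-\nu_{il}^2$. By Hilbert's basis theorem, it is generated by the latter together with $T(0),\dots,T^{(K)}(0)$, for some $K\ge1$. At any common complex zero of the ideal, the corresponding entire solution of (S.3) has $T\equiv0$, and hence $\sum_i\alpha_iL_i(0)=0$.

The Nullstellensatz therefore provides an integer $N_0$ and polynomials $\Pi_k$ such that, whenever (S.2) holds,

$$
\Big\{\sum_i\alpha_iL_i(0)\Big\}^{N_0}=\sum_{k=0}^K\Pi_k\,T^{(k)}(0).
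$$

Such an identity persists when $K$ or $N_0$ is increased, and there are finitely many graphs with at most $D$ vertices. Bounding the $\Pi_k$ completes the proof. ∎

### S.3 The system of a piecewise linear function

Differential systems indexed by the faces of a polyhedron have been used to study normal probabilities; see Koyama (2016). We derive the version needed here.

Let $g$ satisfy (C1) on $\mathbb R^d$, and let $\mathbf z$ have the standard normal density $\phi_d$. Partition $\mathbb R^d$ according to the signs, including zero, of all pairwise differences of the pieces. This gives at most $3^{m^2}$ relatively open convex polyhedra, called *faces*. Those of dimension $d$ are called *cells*.

On a face $P$, any two pieces agree either everywhere or nowhere. By continuity and connectedness, $g$ is affine on the closure of $P$. Write

$$
g(\mathbf z)=\mu_P+\mathbf w_P^\top\mathbf z\quad\text{on }P,\qquad s_P=|\mathbf w_P|^2,
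$$

with $\mathbf w_P$ parallel to $P$.

Draw an edge $P\to P'$ when $P'$ lies in the relative boundary of $P$ and has dimension one less. Let $\mathbf n_{PP'}$ be the outward unit normal within the affine hull of $P$, and put $\nu_{PP'}=\mathbf w_P^\top\mathbf n_{PP'}$. Continuity of $g$ gives $\mathbf w_{P'}=\mathbf w_P-\nu_{PP'}\mathbf n_{PP'}$, so (S.2) holds.

Define the entire functions

$$
L_P(\lambda)=\int_Pe^{\lambda g}\phi_d\,d\sigma_P,
$$

where $\sigma_P$ is Lebesgue measure on the affine hull of $P$, or unit mass if $P$ is a point. Then $0\le L_P(0)\le1$. For a constant vector $\mathbf v$ parallel to $P$, the divergence theorem gives

$$
\int_P(\mathbf v^\top\mathbf z)e^{\lambda g}\phi_d\,d\sigma_P
=\lambda(\mathbf v^\top\mathbf w_P)L_P-\sum_{P':\,P\to P'}(\mathbf v^\top\mathbf n_{PP'})L_{P'}. \tag{S.6}
$$

The decay of $\phi_d$ justifies this on unbounded faces. For $\mathbf v=\mathbf w_P$, the left side equals $L_P'-\mu_PL_P$. Thus the $L_P$ solve (S.3).

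The function $e^{\lambda g}$ is locally Lipschitz, and it and its gradient grow at most exponentially. For any $\mathbf v\in\mathbb R^d$, normal integration by parts therefore gives

$$
E\{(\mathbf v^\top\mathbf z)e^{\lambda g}\}=\lambda\sum_{\text{cells }P}(\mathbf v^\top\mathbf w_P)L_P. \tag{S.7}
$$

It also gives

$$
E[\{(\mathbf v^\top\mathbf z)^2-|\mathbf v|^2\}e^{\lambda g}]=\lambda E\{(\mathbf v^\top\mathbf z)(\mathbf v^\top\nabla g)e^{\lambda g}\}.
$$

Applying (S.6) on each cell, we obtain

$$
\begin{aligned}
E[\{(\mathbf v^\top\mathbf z)^2-|\mathbf v|^2\}e^{\lambda g}]
={}&\lambda^2\sum_{\text{cells }P}(\mathbf v^\top\mathbf w_P)^2L_P\\
&-\lambda\sum_{\text{cells }P}\ \sum_{P':\,P\to P'}(\mathbf v^\top\mathbf w_P)(\mathbf v^\top\mathbf n_{PP'})L_{P'}.
\end{aligned} \tag{S.8}
$$

### S.4 Proof of Lemma 1

For any $V$, $\Pr\{F_V(V)\le t\}\le t$ for $t\ge0$. Consequently, for $0<t\le F_V(v_0)$,

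$$
\text{the interval }\{v\le v_0:F_V(v)>F_V(v_0)-t\}\text{ has probability at least }t. \tag{S.9}
$$

Fix $u$ and $v_0$. Put $H(v)=\mathrm{Cov}\{I(U\le u),I(V\le v)\}$, and suppose that $\delta=|H(v_0)|>0$. Then $\delta\le F_V(v_0)$ and $|H(v)-H(v_0)|\le|F_V(v)-F_V(v_0)|$. By (S.9), $|H|\ge\delta/2$ on a set of probability at least $\delta/2$.

The Cauchy–Schwarz inequality gives $\mathrm{Var}\{\Pr(V\le v\mid U)\}\ge4H(v)^2$. The numerator of $\xi(U,V)$ is therefore at least $\delta^3/2$, and its denominator is at most $1/4$. Take the supremum over $u$ and $v_0$. ∎

### S.5 Proof of Theorem 1

Take $K$ and $N_0$ from Lemma 3 with $D=J3^{m^2}$. Below, $c$ and $C$ denote positive constants that depend only on $(m,J,B)$ and may change from line to line. Put

$$
T(\lambda)=E\{(U^2-EU^2)e^{\lambda f(\mathbf x)}\},\qquad
\rho=\max_{1\le k\le K}|T^{(k)}(0)|.
$$

Then $T(0)=0$, and $\rho$ is the left side of (2.1). Note also that $S(\mathbf a)\le B^4$.

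*Step 1: Representation of $T$.* In component $j$, write $\mathbf x=\mathbf b_j+\Sigma_j^{1/2}\mathbf z$. Then $f(\mathbf x)=g_j(\mathbf z)$ and $U=u_j+\mathbf v_j^\top\mathbf z$, where $u_j=\mathbf a^\top\mathbf b_j$ and $\mathbf v_j=\Sigma_j^{1/2}\mathbf a$. The function $g_j$ is $B$-Lipschitz, and $|g_j(0)|$, $|u_j|$ and $|\mathbf v_j|$ are at most $B$.

Both $g_j$ and $U$ depend only on the projection of $\mathbf z$ onto the span of $\mathbf v_j$ and the slopes of $g_j$. We may thus take $\mathbf z$ to have dimension at most $m+1$. Now

$$
U^2-EU^2=\{(\mathbf v_j^\top\mathbf z)^2-|\mathbf v_j|^2\}+2u_j\mathbf v_j^\top\mathbf z+(u_j^2+|\mathbf v_j|^2-EU^2).
$$

Use (S.7), (S.8) and $Ee^{\lambda g_j}=\sum_{\text{cells }P}L_P$, and average over $j$. This writes $T$ in the form (S.4) on the disjoint union of the $J$ face graphs. The coefficients $\alpha_P,\beta_P,\gamma_P$ are bounded by $C$, and

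$$
\sum_P\alpha_PL_P(0)=\sum_j\pi_jE(\mathbf v_j^\top\nabla g_j)^2=S(\mathbf a).
$$

*Step 2: Removal of distant faces.* The only parameters not bounded by $C$ are the $\mu_P$. For $R\ge1$, call a face *near* if its distance from the origin is at most $R$, and *far* otherwise. A near face has $|\mu_P|\le B+2BR$. For a far face and $k\le K$,

$$
|L_P^{(k)}(0)|\le\int_PB^k(1+|\mathbf z|)^k\phi_d\,d\sigma_P\le Ce^{-R^2/4}.
$$

Delete the far faces from the graph. Let $\tilde L_P$ solve the remaining system with the same initial values, and let $\tilde T$ be the corresponding sum (S.4). Induction in (S.5) gives

$$
|\tilde L_P^{(k)}(0)-L_P^{(k)}(0)|\le CR^ke^{-R^2/4},\qquad k\le K.
$$

It follows that

$$
\max_{k\le K}|\tilde T^{(k)}(0)|\le\rho+CR^Ke^{-R^2/4},\qquad
\Big|S(\mathbf a)-\sum_{P\text{ near}}\alpha_PL_P(0)\Big|\le Ce^{-R^2/4}.
$$

The reduced system still satisfies (S.2). Lemma 3 yields

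$$
S(\mathbf a)^{N_0}\le CR^C(\rho+e^{-R^2/4})\qquad\text{for all }R\ge1.
$$

If $\rho=0$, let $R\to\infty$. If $0<\rho<1/2$, take $R=2\{\log(1/\rho)\}^{1/2}$, which makes the right side at most $C\rho^{1/2}$. If $\rho\ge1/2$, use $S(\mathbf a)\le B^4$. In every case,

$$
\rho\ge cS(\mathbf a)^{2N_0}. \tag{S.10}
$$

*Step 3: Addition of the error.* Define

$$
D_0(y)=\mathrm{Cov}\{U^2,I(f(\mathbf x)\le y)\},\qquad
D_1(y)=\mathrm{Cov}\{U^2,I(Y\le y)\}=ED_0(y-\varepsilon).
$$

By Cauchy–Schwarz and the bounds in Step 1,

$$
|D_0(y)|\le C\Pr(|f(\mathbf x)|\ge|y|)^{1/2}\le Ce^{-cy^2}.
$$

Integration by parts gives $T^{(k)}(0)=-k\int y^{k-1}D_0(y)\,dy$. In particular, $\rho\le C$.

Let $\Psi(t)=\int e^{ity}D_0(y)\,dy$. Its Taylor polynomial of degree $K-1$ at zero has a coefficient of modulus at least $c\rho$, and $|\Psi^{(K)}|\le C$ on the real line. By equivalence of norms on polynomials of bounded degree,

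$$
\Big\{\frac1h\int_{-h}^h|\Psi(t)|^2dt\Big\}^{1/2}\ge c\rho h^{K-1}-Ch^K,\qquad0<h\le1/B.
$$

Taking $h$ to be a sufficiently small multiple of $\rho$ shows that

$$
\int_{-1/B}^{1/B}|\Psi(t)|^2dt\ge c\rho^{2K+1}.
$$

For $|t|\le1/B$, condition (C4) gives $|Ee^{it\varepsilon}|\ge\frac34\cos1-\frac14\ge\frac18$. The Fourier transform of $D_1$ is $\Psi(t)Ee^{it\varepsilon}$, and $\|D_1\|_1\le\|D_0\|_1\le C$. By Plancherel's theorem,

$$
c\rho^{2K+1}\le\|D_1\|_2^2\le\|D_1\|_1\|D_1\|_\infty\le C\Delta(\mathbf a). \tag{S.11}
$$

*Step 4: Binarization of $U$.* Let $H(u,y)=\mathrm{Cov}\{I(U\le u),I(Y\le y)\}$. Then $D_1(y)=-2\int uH(u,y)\,du$, and

$$
|H(u,y)|\le\min\{\kappa(U,Y),\Pr(|U|\ge|u|)\}\le\{\kappa(U,Y)\Pr(|U|\ge|u|)\}^{1/2}.
$$

Since $\Pr(|U|\ge|u|)\le Ce^{-cu^2}$, we have $\Delta(\mathbf a)\le C\kappa(U,Y)^{1/2}$.

Combine this with (S.10), (S.11) and Lemma 1. Because $S(\mathbf a)\le B^4$, all the asserted inequalities hold with the common exponent $N=12N_0(2K+1)$. ∎

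### S.6 Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* Choose $B$ large enough that (C4) holds and $\mathbf a$ is $B$-bounded. By (2.2), either of statements 1 and 2 implies $S(\mathbf a)=0$. The derivative of the Lipschitz function $f$ in direction $\Sigma\mathbf a$ then vanishes almost everywhere, which gives statement 3.

Conversely, put

$$
\mathbf x^\perp=\mathbf x-\Sigma\mathbf a\,\frac{\mathbf a^\top\mathbf x}{\mathbf a^\top\Sigma\mathbf a}.
$$

This vector is independent of $\mathbf a^\top\mathbf x$. Under statement 3, $Y=f(\mathbf x^\perp)+\varepsilon$. Hence $Y$ is independent of $\mathbf a^\top\mathbf x$, and statements 1 and 2 follow. ∎

*Proof of Theorem 2.* Write $U_k=\mathbf a_k^\top\mathbf x$. In both designs $\mathbf a_k$ is $B$-bounded. Under (D1), $S(\mathbf a_k)\ge B^{-4}\theta_k$. Under (D2), $S(\mathbf a_k)=\theta_k/\Omega_{kk}\ge B^{-2}\theta_k$. Theorem 1 gives (3.1) and the same bound for $\kappa_k=\kappa(U_k,Y)$.

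For large enough $C$, the signal condition implies that $\kappa_k\ge3n^{-\tau}$ for all $k\in\mathcal A$. Under (D2), Corollary 1 and Lemma 1 give $\kappa_k=0$ for $k\notin\mathcal A$.

Let $F_k$ and $\hat F_k$ be the true and empirical distribution functions of $(U_k,Y)$. Then $|\hat\kappa_k-\kappa_k|\le3\|\hat F_k-F_k\|_\infty$. By Kiefer (1961), there is an absolute constant $C$ such that, for every bivariate distribution and every $t>0$,

$$
\Pr(\|\hat F_k-F_k\|_\infty>t)\le Ce^{-nt^2}.
$$

Take $t=n^{-\tau}/3$ and apply a union bound, over $\mathcal A$ for the first probability statement and over all $p$ predictors for the second. ∎

### S.7 Proof of Theorem 3

The function $f$ depends only on the projection of $\mathbf x$ onto $\mathcal S$. The complementary projection is independent of that projection and of $Y$ jointly. Therefore

$$
M(y)\mathbf v=0\qquad\text{for all }y\text{ and all }\mathbf v\in\mathcal S^\perp. \tag{S.12}
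$$

The symmetric matrices $M(y)$ thus span a space of dimension at most $m(m+1)/2$. It suffices to show that any symmetric matrix $Q$ orthogonal to this space is orthogonal to $\Gamma$.

Put $T(\lambda)=E\{(\mathbf x^\top Q\mathbf x-\mathrm{tr}\,Q)e^{\lambda f(\mathbf x)}\}$. If $\mathrm{tr}\{QM(y)\}=0$ for all $y$, then $T(it)Ee^{it\varepsilon}=0$ for all real $t$. A characteristic function is nonzero near the origin and $T$ is entire, so $T\equiv0$.

Diagonalizing $Q$ and applying (S.8) to each eigenvector writes $T$ in the form (S.4), with $\sum_P\alpha_PL_P(0)=\mathrm{tr}(Q\Gamma)$. Lemma 3 gives $\mathrm{tr}(Q\Gamma)=0$. ∎

### S.8 Proof of Theorem 4

Let $\|\cdot\|$ be the operator norm and $\hat F_Y$ the empirical distribution function of the first sample. Put

$$
\eta=\sup_y\|\hat M(y)-M(y)\|+\|\hat F_Y-F_Y\|_\infty.
$$

Symmetrize the first term with random signs. Conditionally on the data, order the observations by their responses and apply Lévy's maximal inequality. Desymmetrizing gives

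$$
E\sup_y\|\hat M(y)-M(y)\|\le8E\Big\|\frac1n\sum_i\mathbf x_i\mathbf x_i^\top-\mathbf I_p\Big\|\le C(p/n)^{1/2}.
$$

The last step is the standard bound for a normal sample covariance matrix with $p\le n$ (Vershynin, 2018, Section 4.7). Together with $E\|\hat F_Y-F_Y\|_\infty\le Cn^{-1/2}$, this gives $E\eta\le C(p/n)^{1/2}$.

By (S.12), $\mathbf v^\top\hat\Lambda\mathbf v\le\eta^2$ for unit vectors in $\mathcal S^\perp$, a space of dimension at least $p-m$. The $(m+1)$th largest eigenvalue of $\hat\Lambda$ is therefore at most $\eta^2$.

Now let $\mathbf v$ be any unit vector with $\hat V^\top\mathbf v=0$, and put $D(y)=\mathbf v^\top M(y)\mathbf v$. Since $|D(y)|\le|\hat M(y)\mathbf v|+\eta$,

$$
\int D^2\,d\hat F_Y\le4\eta^2.
$$

Cauchy–Schwarz gives $D(y)^2\le2F_Y(y)$ and $|D(y)-D(y')|^2\le2|F_Y(y)-F_Y(y')|$. If $\delta=|D(y_0)|>0$, then (S.9) provides an interval of probability at least $\delta^2/8$ on which $|D|\ge\delta/2$. Its empirical probability is at least $\delta^2/8-2\eta$. Hence

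$$
\frac{\delta^2}{4}\Big(\frac{\delta^2}{8}-2\eta\Big)\le4\eta^2,
$$

which implies $\delta^2\le22\eta$. Thus $\Delta(\mathbf v)^2\le22\eta$, and Theorem 1 gives

$$
\mathbf v^\top\Gamma\mathbf v=S(\mathbf v)\le C\eta^{1/(2N)}.
$$

Since $\Gamma$ has rank at most $m$, the Gaussian Poincaré inequality and Jensen's inequality yield

$$
E\,\mathrm{Var}\{f(\mathbf x)\mid\hat V,\hat V^\top\mathbf x\}
\le E\,\mathrm{tr}\{(\mathbf I_p-\hat V\hat V^\top)\Gamma\}
\le C\,E\eta^{1/(2N)}\le C(p/n)^{1/(4N)}.
$$

For the second assertion, condition on $\hat V$. Then $\mathbf z=\hat V^\top\mathbf x$ is standard normal on $\mathbb R^m$, and $\bar f(\mathbf z)=E(Y\mid\mathbf z)$ is $B$-Lipschitz. Its Hermite coefficients satisfy

$$
\sum_\alpha|\alpha|\bar f_\alpha^2=E|\nabla\bar f|^2\le B^2.
$$

The squared bias from truncation at degree $d$ is therefore at most $B^2/(d+1)$.

The function $f$ is $B$-Lipschitz, depends on at most $m$ directions, and has $|f(0)|\le B$. Hence $E(Y^2\mid\mathbf z)\le C(1+|\mathbf z|^2)$. Since $E\{|\mathbf z|^2H_\alpha(\mathbf z)^2\}=2|\alpha|+m$, the variances of the estimated coefficients sum to at most $C(d+1)^{m+1}/n$.

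With the stated choice of $d$, we obtain $E\{\hat f(\mathbf x)-\bar f(\mathbf z)\}^2\le Cn^{-1/(m+2)}$. Adding the error in the first assertion proves the theorem with $\zeta=\min\{1/(4N),1/(m+2)\}$. ∎
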